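# A subquadratic Quantum Alphatron: advantage over every classical kernel learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Guo, Santha and Rebentrost gave a quantum algorithm for the Alphatron concept class that is faster than the original Alphatron when the noise function has a large range. We ask whether, with the same access to the kernel matrix, a quantum learner can be faster than *every* classical learner. Let $B$ be the norm bound, $L$ the Lipschitz constant and $\gamma$ the target error. We show that the optimal classical run time is $\widetilde\Theta((BL)^4/\gamma^3)$, which is already below the previous quantum bound. We then give a quantum algorithm with run time $\widetilde{\mathcal O}((BL)^{3.7}/\gamma^{2.85})$. The advantage needs no hardness assumption and no noise function, and it persists at constant accuracy. The algorithm tabulates block sums of a low-rank approximation by fast matrix multiplication, and applies quantum mean estimation to what remains. The same method solves $(K+I)\alpha=y$ to constant accuracy in time $\widetilde{\mathcal O}(n^{1.85})$, for any $n\times n$ positive semidefinite $K$ with diagonal at most one. Classical algorithms need $\Omega(n^2)$ queries for this task, and so do quantum algorithms that access the entries only through rotations.

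## 1 Introduction

The Alphatron of Goel and Klivans [1] is a kernelized form of the GLMtron [2]. It learns a monotone Lipschitz function of a bounded-norm kernel predictor, and it tolerates a noise term inside the activation. Yang et al. [3] accelerated its main loop by amplitude estimation, given quantum access to the kernel matrix. They obtain a speedup when the range $\zeta$ and the second moment $\epsilon$ of the noise satisfy $4\zeta^4>B^2\epsilon$. This compares two particular algorithms, and leaves open whether the learning problem itself admits a quantum advantage.

Classical kernel methods are commonly accelerated by Nyström approximation [4], with especially good run times for the identity activation [5]. Lower bounds on the number of kernel entries read by a classical algorithm are known for empirical risk minimization [6] and for approximating the ridge regression solution [7]. On the quantum side, Ref. [8] trains kernel classifiers in time sublinear in the sample size, at a larger cost in the margin. Ref. [9] solves dense diagonally dominant systems in subquadratic time, but kernel matrices lack that structure. Gil-Fuster et al. [10] show that, in their oracle model, evaluating a kernel sum to error $\Delta$ takes $\Theta(\|\alpha\|_1/\Delta)$ queries.

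The last bound points to the difficulty. At constant accuracy, a gradient method evaluates about $N=(BL)^2$ sums, each having $N$ terms of constant size, to constant error. Amplitude estimation spends $N$ queries on each sum, as does exact summation. Subtracting a Nyström approximation makes the terms smaller, but computing that approximation inside every query costs more than it saves.

We get past this by grouping the terms into random blocks. The Nyström approximations of all block sums, at all points of a batch, form one matrix product with far fewer than $N^2$ entries. We compute it classically and store it. The quantum routine then adds up one block exactly and subtracts a single table entry. With schoolbook multiplication the total cost is again $N^2$, and every subcubic multiplication algorithm gives a polynomial gain. Kernel control variates [11] and the combination of quantum subroutines with fast matrix multiplication [12] have been used for other problems. To our knowledge, no subquadratic run time was known for the problems considered here.

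Section 2 fixes the model. Section 3 gives the batch evaluation of kernel sums, and Section 4 builds the learning algorithm (Theorem 1). Section 5 proves the classical lower bound (Theorem 2). Section 6 compares the run times, and Section 7 gives applications.

## 2 Preliminaries

### 2.1 Notations and cost model

We write $\|\cdot\|$ for the Euclidean norm and $\widetilde{\mathcal O}$ to hide polylogarithmic factors. As in [3], classical arithmetic on reals is exact and has unit cost. Classical data can be written to a quantum random access memory (QRAM) and read in superposition, at polylogarithmic cost per bit. Run time counts queries, classical operations and quantum gates.

### 2.2 The learning model

Let $\mathcal K(\mathbf x,\mathbf x')=\langle\psi(\mathbf x),\psi(\mathbf x')\rangle$ with $\|\psi(\mathbf x)\|\le1$. Our algorithms work for every such kernel. Our lower bound for learning holds for the multinomial kernel on the unit ball,
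$$\mathcal K_d(\mathbf x,\mathbf x')=\frac1{d+1}\sum_{i=0}^d(\mathbf x\cdot\mathbf x')^i,$$
of any degree $d\ge1$.

**Definition 1 (Concept class and distribution).** Let $u:\mathbb R\to[0,1]$ be a known non-decreasing $L$-Lipschitz function. Examples $(\mathbf x,y)$, with $y\in[0,1]$, are drawn from a distribution $\mathcal D$ with marginal $\mathcal D_X$ such that
$$c(\mathbf x):=\mathbb E[y|\mathbf x]=u\big(\langle\mathbf v,\psi(\mathbf x)\rangle+\xi(\mathbf x)\big),$$
where $\|\mathbf v\|\le B$, $\mathbb E\,\xi(\mathbf x)^2\le\epsilon$ and $\mathbb E(y-c(\mathbf x))^2\le\sigma^2$. A learner outputs a vector $\alpha$, describing the hypothesis $h(\mathbf x)=u(\sum_i\alpha_i\mathcal K(\mathbf x_i,\mathbf x))$. Its error is $\varepsilon(h):=\mathbb E(h(\mathbf x)-c(\mathbf x))^2$.

The choice $\sigma=1/2$ is always valid and covers the class of [3]. We place no bound on the range of $\xi$. For a target error $\gamma\le(BL)^2$, put
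$$N:=\frac{B^2L^2}{\gamma},\qquad r:=1+\frac{\sigma^2}{\gamma}.$$

**Data Input 1.** The learner chooses a sample size and can read the labels of an i.i.d. sample. It accesses the points only through unit-cost queries to $K_{ij}=\mathcal K(\mathbf x_i,\mathbf x_j)$. A quantum query is $|i,j\rangle|z\rangle\mapsto|i,j\rangle|z\oplus K_{ij}\rangle$.

This is the access used by the main loop of [3] (Data Inputs 2 and 3 there).

### 2.3 Mean estimation and matrix multiplication

**Fact 1 ([13], Theorem 1.1 and Remark 1.2).** Let a circuit of cost $S$ generate a real random variable $Y$. For an integer $k\ge1$, a quantum algorithm of cost $\widetilde{\mathcal O}(kS\log(1/\delta))$ estimates $\mathbb EY$ within $\sqrt{\operatorname{Var}Y}/k$, with probability at least $1-\delta$. It needs no prior bound on the variance.

**Definition 2 (Admissible exponent).** For $\tau\in[7/4,2]$ let $\mu:=5/2-\tau$, so that $\mu\le\tau-1$. We call $\tau$ admissible if, for $s=\lceil p^\mu\rceil$, a $p\times s$ matrix can be multiplied by an $s\times s$ matrix in $\mathcal O(p^\tau)$ operations.

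If square matrices can be multiplied in time $\mathcal O(s^\omega)$, then cutting into square blocks shows that
$$\tau=\frac52-\frac3{2\omega}$$
is admissible. Strassen's algorithm already gives $\tau<1.97$.

By [14], an $s^{3/2}\times s$ matrix can be multiplied by an $s\times s$ matrix in time $\mathcal O(s^{2.80})$. For $\mu=0.65$ we need $\mathcal O(p^{0.025})$ such products, of total cost $\mathcal O(p^{1.845})$. Hence $\tau=1.85$ is admissible. From now on $\tau$ is any admissible exponent.

## 3 Pre-computation and evaluation of kernel sums

Given points $\mathbf x_1,\dots,\mathbf x_b$ and $\alpha\in\mathbb R^b$, write
$$\mathbf w=\sum_j\alpha_j\psi(\mathbf x_j),\qquad f(\mathbf a)=\langle\mathbf w,\psi(\mathbf a)\rangle.$$

**Definition 3 (Evaluator).** An evaluator takes such a sum and test points $\mathbf a_1,\dots,\mathbf a_p$, and returns estimates $\hat f_1,\dots,\hat f_p$. It may draw fresh points from $\mathcal D_X$. Each $\hat f_i$ must be a function of the sum, of $\mathbf a_i$, and of a common random seed independent of the inputs. The evaluator has error $E$ if, for the fixed sum and every $i$,
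$$\mathbb E(\hat f_i-f(\mathbf a_i))^2\le E,$$
where the expectation is over the seed and $\mathbf a_i\sim\mathcal D_X$.

Outcomes of separate quantum computations are independent given their classical inputs, so their randomness can be regarded as part of the seed.

For landmarks $\mathbf z_1,\dots,\mathbf z_s$, let $W$ be their kernel matrix, let $\mathbf k(\mathbf x)=(\mathcal K(\mathbf z_l,\mathbf x))_l$, and let $A=I+\sum_l\psi(\mathbf z_l)\psi(\mathbf z_l)^T$. By the Woodbury identity, the Nyström residual is
$$R(\mathbf x,\mathbf a):=\mathcal K(\mathbf x,\mathbf a)-\mathbf k(\mathbf x)^T(I+W)^{-1}\mathbf k(\mathbf a)=\psi(\mathbf x)^TA^{-1}\psi(\mathbf a).$$
We bound it by a leave-one-out argument, as in [15].

**Lemma 1.** Let $\mathbf z_1,\dots,\mathbf z_s,\mathbf a$ be i.i.d. For every fixed $\mathbf x$, we have $\mathbb E\,R(\mathbf x,\mathbf a)^2\le1/(s+1)$.

*Proof.* Let $\bar A=A+\psi(\mathbf a)\psi(\mathbf a)^T$. The Sherman–Morrison formula gives
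$$A^{-1}\psi(\mathbf a)=\big(1+\psi(\mathbf a)^TA^{-1}\psi(\mathbf a)\big)\bar A^{-1}\psi(\mathbf a),$$
and the scalar factor lies in $[1,2]$. The matrix $\bar A$ is symmetric in the $s+1$ points. Averaging over which of them plays the role of $\mathbf a$ gives
$$\mathbb E\,R(\mathbf x,\mathbf a)^2\le\frac4{s+1}\,\mathbb E\,\psi(\mathbf x)^T\bar A^{-1}(\bar A-I)\bar A^{-1}\psi(\mathbf x).$$
The claim follows from $(\lambda-1)/\lambda^2\le1/4$. ∎

> **Algorithm 1: Block_Evaluation**
>
> **Input:** a sum of $b$ terms, $p$ test points with $p$ dividing $b$, and an accuracy parameter $q\ge p$.
>
> 1. Set $s=\lceil p^\mu\rceil$ and $g=sb/p$. Draw $s$ fresh landmarks.
> 2. Place the terms in an array with $g$ columns and $\lceil p/s\rceil$ rows, padding with zero terms. Shift each row cyclically by an independent uniform amount. Let $G_1,\dots,G_g$ be the resulting columns.
> 3. Form the $p\times s$ matrix $Q$ with rows $\mathbf k(\mathbf a_i)^T$, and the $s\times g$ matrix $H$ with columns $\sum_{j\in G_l}\alpha_j\mathbf k(\mathbf x_j)$.
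> 4. Compute $C=Q(I+W)^{-1}H$. Store $C$ and the array in QRAM.
> 5. For each $i$, apply Fact 1, with $k=\lceil2\sqrt{qg/s}\rceil$ and $\delta=1/(16bq)$, to
> $$Y_i(l)=g\Big(\sum_{j\in G_l}\alpha_j\mathcal K(\mathbf x_j,\mathbf a_i)-C_{il}\Big),\qquad l\text{ uniform in }[g].$$
>
> **Output:** for each $i$, this estimate plus $\sum_lC_{il}$, clipped to $[-\|\alpha\|_1,\|\alpha\|_1]$.

**Lemma 2 (Block_Evaluation).** Algorithm 1 is an evaluator with error $\|\alpha\|^2/q$ and run time $\widetilde{\mathcal O}(bq^{\tau-1})$. It draws at most $p$ points.

*Proof.* Row $i$ of $C$ involves no test point other than $\mathbf a_i$, so the dependence required by Definition 3 holds. Moreover, $\mathbb E_lY_i(l)+\sum_lC_{il}=f(\mathbf a_i)$.

Put $\rho_j=\alpha_jR(\mathbf x_j,\mathbf a_i)$, so that $Y_i(l)=g\sum_{j\in G_l}\rho_j$. Two terms in different rows share a column with probability $1/g$. Two distinct terms in the same row never do. Averaging over the shifts therefore gives
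$$\mathbb E\operatorname{Var}_lY_i=g\sum_j\rho_j^2-\sum_{\text{rows}}\Big(\sum_{j\in\text{row}}\rho_j\Big)^2\le g\sum_j\rho_j^2.$$
By Lemma 1, the expectation of the right side is at most $g\|\alpha\|^2/s$.

Since $|f(\mathbf a_i)|\le\|\alpha\|_1$, clipping cannot increase the error, and it caps the squared error at $4b\|\alpha\|^2$. The mean squared error is thus at most
$$\frac{g\|\alpha\|^2}{sk^2}+4b\delta\|\alpha\|^2\le\frac{\|\alpha\|^2}{2q}.$$
After scaling by $\|\alpha\|$, registers of $\mathcal O(\log(2bq))$ bits suffice to compute $Y_i$ within $\|\alpha\|/(10\sqrt q)$. This rounding changes the mean and the standard deviation by at most that amount each. The error remains below $\|\alpha\|^2/q$.

For the run time, steps 1–3 cost $\mathcal O(bs)=\mathcal O(bq^{\tau-1})$. Admissibility gives square multiplication in time $\mathcal O(s^{\tau/\mu})$, so recursive block inversion of the positive definite matrix $I+W$ costs $\mathcal O(p^\tau)$. Computing $C$ then takes $1+b/p$ products of the shape in Definition 2, of total cost $\mathcal O(bp^{\tau-1})$. The table has $pg=bs$ entries.

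One coherent evaluation of $Y_i$ uses $\mathcal O(p/s)$ kernel queries, QRAM reads and arithmetic operations. Hence step 5 costs
$$\widetilde{\mathcal O}\big(p\cdot\sqrt{qb/p}\cdot p^{1-\mu}\big)\subseteq\widetilde{\mathcal O}\big(bq^{3/2-\mu}\big)=\widetilde{\mathcal O}(bq^{\tau-1}).\qquad∎$$

## 4 The main loop

### 4.1 One pass with batched evaluations

We update one coefficient per example. The updates are sequential, whereas Lemma 2 needs a batch of test points. The dyadic schedule from on-line multiplication [16] reconciles the two.

> **Algorithm 2: Dyadic_Alphatron**
>
> **Input:** examples $(\mathbf x_t,y_t)_{t=0}^{m-1}$ with $m=2^\Lambda\ge2$, an activation $u$, a learning rate $\eta$, and an evaluator.
>
> 1. Set $\hat f_t=0$ for all $t$.
> 2. For $t=0,\dots,m-1$:
>    - Set $\alpha_t=\eta(y_t-u(\hat f_t))$.
>    - If $t<m-1$, let $b$ be the largest power of two dividing $t+1$. Evaluate the sum with terms $t-b+1,\dots,t$ at $\mathbf x_{t+1},\dots,\mathbf x_{t+b}$. Add the results to $\hat f_{t+1},\dots,\hat f_{t+b}$.
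>
> **Output:** $(\alpha_0,\dots,\alpha_{t-1},0,\dots,0)$ for a uniform $t\in\{0,\dots,m-1\}$.

There are $m/(2b)$ calls of each size $b$. If a call costs $\widetilde{\mathcal O}(bq^{\tau-1})$, the whole loop costs $\widetilde{\mathcal O}(mq^{\tau-1})$.

Write $\mathbf w_t=\sum_{j<t}\alpha_j\psi(\mathbf x_j)$. We will use the following lemma twice, once with the identity activation.

**Lemma 3 (Convergence).** Let $u:\mathbb R\to\mathbb R$ be non-decreasing and 1-Lipschitz, and let $\eta\le1/4$. Suppose that
$$y_t=u(\langle\mathbf v,\psi(\mathbf x_t)\rangle+\xi_t)+\nu_t,$$
and that the following hold.

- The pairs $(\mathbf x_t,\nu_t)$ are i.i.d., with $\mathbf x_t\sim\mathcal D_X$, $\mathbb E[\nu_t|\mathbf x_t]=0$ and $\mathbb E\nu_t^2\le\sigma^2$.
- Each $\xi_t$ is a function of $\mathbf x_t$ and of a common independent seed, and $\mathbb E\xi_t^2\le\epsilon$.
- The evaluator has error at most $(\|\alpha\|^2+\|\mathbf w\|^2)/(16\eta m\Lambda^2)$ on every sum.

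Put $F_0=\|\mathbf v\|^2+2\eta m(\epsilon+\eta\sigma^2)$. Then the output vector has expected squared norm at most $2F_0$, and
$$\frac1m\sum_{t<m}\mathbb E\Big(u(\langle\mathbf w_t,\psi(\mathbf x_t)\rangle)-u(\langle\mathbf v,\psi(\mathbf x_t)\rangle+\xi_t)\Big)^2\le\frac{9F_0}{\eta m}.$$
In addition, $\mathbf x_t$ is independent of $\mathbf w_t$.

*Proof.* By Definition 3 and induction, $\alpha_t$ depends only on examples $0,\dots,t$ and on seeds. This proves the last claim. It also shows that $\hat f_t$ depends on example $t$ only through $\mathbf x_t$.

Define
$$\Phi_t=\|\mathbf w_t-\mathbf v\|^2+\sum_{j<t}\alpha_j^2,\qquad F=\max_{t\le m}\mathbb E\Phi_t,\qquad e_t=\hat f_t-\langle\mathbf w_t,\psi(\mathbf x_t)\rangle.$$
All second moments are finite by induction on $t$, so $F<\infty$.

The calls contributing to $\hat f_t$ partition $[0,t)$ into at most $\Lambda$ intervals. For the sum over an interval $[i,i')$, the quantity $\|\alpha\|^2+\|\mathbf w\|^2$ is at most $2\Phi_i+2\Phi_{i'}$. That sum, the point $\mathbf x_t$ and the seed of the call are independent. The Cauchy–Schwarz inequality gives
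$$\mathbb Ee_t^2\le\Lambda^2\cdot\frac{4F}{16\eta m\Lambda^2}=\frac F{4\eta m}.\tag{1}$$

Let $\Delta_t=\langle\mathbf w_t-\mathbf v,\psi(\mathbf x_t)\rangle$ and $U_t=u(\hat f_t)-u(\langle\mathbf v,\psi(\mathbf x_t)\rangle+\xi_t)$. Since $u$ is monotone and 1-Lipschitz, $U_t(\Delta_t+e_t-\xi_t)\ge U_t^2$. Consequently,
$$2U_t\Delta_t\ge U_t^2-(e_t-\xi_t)^2.$$
We have $\alpha_t=\eta(\nu_t-U_t)$ and $\Phi_{t+1}-\Phi_t\le2\alpha_t\Delta_t+2\alpha_t^2$. The variable $\nu_t$ has mean zero given $(U_t,\Delta_t)$. Using $2\eta^2\le\eta/2$, we obtain
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le-\frac\eta2\,\mathbb EU_t^2+2\eta\,\mathbb Ee_t^2+2\eta(\epsilon+\eta\sigma^2).$$
Summing and applying (1) gives, for every $t\le m$,
$$\mathbb E\Phi_t+\frac\eta2\sum_{j<t}\mathbb EU_j^2\le F_0+\frac F2.$$
Hence $F\le2F_0$, which bounds the norm of the output. The average of $\mathbb EU_t^2$ is at most $4F_0/(\eta m)$, and (1) gives $\mathbb Ee_t^2\le F_0/(2\eta m)$. The squared difference in the statement is at most $2U_t^2+2e_t^2$, which finishes the proof. ∎

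### 4.2 Long sums

With noisy labels the sums have up to about $rN$ terms, and Lemma 2 allows at most $q$ test points. We shorten a long sum by learning it with a second run of the same loop.

**Lemma 4.** Let $b$ and $q\ge2$ be powers of two. There is an evaluator for $b$ terms and $b$ test points with error $160(\|\alpha\|^2+\|\mathbf w\|^2)/q$. It runs in time $\widetilde{\mathcal O}(bq^{\tau-1})$ and draws $\widetilde{\mathcal O}(b)$ points.

*Proof.* For $b\le q$, use Lemma 2. Otherwise put $S=\|\alpha\|^2+\|\mathbf w\|^2$ and proceed in three steps.

First, draw $q$ fresh points and label them with estimates of $f$ from Lemma 2, using accuracy parameter $q$. These labels satisfy the assumptions of Lemma 3 with $u$ the identity, $\mathbf v=\mathbf w$, $\sigma=0$ and $\epsilon=\|\alpha\|^2/q$.

Second, run Algorithm 2 on these examples with $m=q$ and $\eta=1/4$. As its evaluator use Lemma 2 with accuracy parameter $4q\log_2^2q$. Here $F_0\le S$. By Lemma 3, the output $\beta$ and its kernel sum $f_\beta$ satisfy
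$$\mathbb E\|\beta\|^2\le2S,\qquad\mathbb E(f_\beta(\mathbf a)-f(\mathbf a))^2\le2\cdot\frac{36S}q+2\epsilon\le\frac{74S}q$$
for a fresh $\mathbf a\sim\mathcal D_X$.

Third, evaluate $f_\beta$ at the test points in $b/q$ batches, by Lemma 2 with accuracy parameter $q$. The total error is at most $2(74+2)S/q$.

Only the third step involves the test points, so the procedure is an evaluator. Each step meets the stated time and sample bounds. ∎

### 4.3 Learning guarantee

**Theorem 1 (Subquadratic Quantum Alphatron).** In the setting of Definition 1 and Data Input 1, there is a quantum learner that uses $\widetilde{\mathcal O}(rN)$ examples and outputs a hypothesis with
$$\mathbb E\,\varepsilon(h)\le18L^2\epsilon+\gamma.$$
Its run time is $\widetilde{\mathcal O}(rN^\tau)$ for any admissible $\tau$, and in particular $\widetilde{\mathcal O}(rN^{1.85})$. A classical learner achieves the same guarantee in time $\widetilde{\mathcal O}(rN^2)$.

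*Proof.* Replace $u,\mathbf v,\xi$ by $u(\cdot/L),L\mathbf v,L\xi$, and divide the final coefficients by $L$. Put
$$\gamma_0=\frac\gamma{14},\qquad\eta=\frac{\gamma_0}{4(\gamma_0+\sigma^2)}.$$
Let $m$ be the least power of two with $\eta m\ge B^2L^2/\gamma_0$. Let $q$ be the least power of two with $q\ge2560\,\eta m\Lambda^2$. Then $m=\mathcal O(rN)$ and $q=\widetilde{\mathcal O}(N)$.

Run Algorithm 2 with the evaluator of Lemma 4. Lemma 3 applies with $\nu_t=y_t-c(\mathbf x_t)$ and gives
$$\mathbb E\,\varepsilon(h)\le9\gamma_0+18L^2\epsilon+18\eta\sigma^2\le\gamma+18L^2\epsilon.$$
The run time is $\widetilde{\mathcal O}(mq^{\tau-1})$, and $\widetilde{\mathcal O}(m)$ points are drawn.

For the classical learner, replace Algorithm 1 by exact summation. This has error zero and costs $\mathcal O(bp)\subseteq\mathcal O(bq)$, so the same analysis holds with $\tau=2$. ∎

## 5 Classical lower bound

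As in [6,7], the hard distribution hides examples in orthogonal clusters. An additional argument is needed for learning, because a coefficient vector can predict well on a cluster that the learner never located. For instance, it can simply copy the centered labels. We show that such a vector can only depend affinely on the bias of the cluster, whereas the activation demands a non-affine dependence.

Consider independent examples $\mathbf x_i=o_i\mathbf e_{j_i}$, where $o_i\in\{\pm1\}$, and $j_i$ is uniform in $[D]$ and independent of the label $y_i$. A query returns $\mathbf x_i\cdot\mathbf x_{i'}$, which determines $\mathcal K_d(\mathbf x_i,\mathbf x_{i'})$.

Call an example *exposed* once it has been queried together with another example of the same cluster. The *transcript* consists of the random coins, all labels, all indices $j_i$, and the signs of the exposed examples.

**Lemma 5.** A classical algorithm with $T$ queries exposes at most $8T/D$ examples in expectation. Its output is determined by the transcript. Given the transcript, the unexposed signs are independent, and each has its original law given $(j_i,y_i)$.

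*Proof.* At most $4T/D$ examples take part in $D/2$ or more queries. Now consider a query involving an unexposed example $i$ with fewer than $D/2$ earlier queries. Fix the coins, the labels and all other examples. The history says only that $j_i$ avoids the clusters of its earlier partners. The query therefore exposes $i$ with conditional probability at most $2/D$. Summing over both endpoints of all queries adds $4T/D$.

Given the coins, labels and indices, the algorithm can be simulated by a decision tree that reads exactly the exposed signs. This proves the remaining claims. ∎

**Theorem 2 (Classical lower bound).** There is a constant $C$ with the following property. Let $d\ge1$, $N\ge C$ and $C\gamma\le\sigma^2\le1/4$. There is an activation $u$ such that any classical learner for Definition 1 with kernel $\mathcal K_d$ that achieves $\varepsilon(h)\le\gamma$ with probability $0.99$ makes $\Omega(rN^2)$ kernel queries. This holds with $\xi=0$, for any sample size, and without a bound on the output coefficients.

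*Proof.* By rescaling, assume $L=1$. Put $\theta=120\sqrt\gamma$ and $D=\lfloor B^2/(27\theta^2)\rfloor$. For large $C$ we have $\theta\le\sigma/4$ and $D=\Theta(N)$.

*The distribution.* Let $u-1/2$ be odd, with slope $1$ on $[0,\theta]$, slope $1/2$ on $[\theta,5\theta]$, and slope $0$ afterwards. With $(\phi_0,\phi_1,\phi_2)=(0,\theta,3\theta)$ we have $u(\pm\phi_a)=1/2\pm a\theta$.

Choose hidden parameters $a_1,\dots,a_D$ independently and uniformly from $\{0,1,2\}$. To draw an example, choose a uniform $j\in[D]$ and an independent uniform sign $\lambda$. Then choose a sign $o$ with conditional mean $\lambda a_j\theta/\sigma$. Set $\mathbf x=o\mathbf e_j$ and $y=1/2+\sigma\lambda$. The label variance is at most $\sigma^2$, and
$$c(o\mathbf e_j)=\tfrac12+oa_j\theta=u(o\phi_{a_j}).$$

Let $\kappa=1-\mathcal K_d(\mathbf e_1,-\mathbf e_1)\in[2/3,1]$. The vectors $\psi(\mathbf e_j)-\psi(-\mathbf e_j)$ are orthogonal, with squared norm $2\kappa$. The concept is realized by
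$$\mathbf v=\frac1\kappa\sum_j\phi_{a_j}\big(\psi(\mathbf e_j)-\psi(-\mathbf e_j)\big),\qquad\|\mathbf v\|^2\le27\theta^2D\le B^2.$$

*A successful learner has few bad clusters.* Let $f$ be the kernel sum that the learner outputs, and define
$$X_j=\frac{f(\mathbf e_j)-f(-\mathbf e_j)}2=\frac\kappa2\sum_{i:\,j_i=j}\alpha_io_i.$$
Call $j$ *bad* if $|X_j-\phi_{a_j}|\ge\theta/4$. In that case $|h-c|\ge\theta/8$ at one of $\pm\mathbf e_j$. The fraction of bad clusters is therefore at most $128\,\varepsilon(h)/\theta^2$. Including the failure probability of the learner, a uniform $j$ is bad with probability at most $0.02$.

*No transcript serves all three parameter values.* Fix $j$, the parameters other than $a_j$, and a transcript. Let $\pi_a$ be the conditional probability that $j$ is bad when $a_j=a$.

Draw the unexposed signs of cluster $j$ once under $a_j=0$ and once under $a_j=2$. This gives values $X^{(0)}$ and $X^{(2)}$ of $X_j$. Now swap the two draws independently for each example, with probability $1/2$. Since the mean of a sign is affine in $a_j$, each of the two resulting sign vectors has the law corresponding to $a_j=1$. They give values $X^{(1)}$ and $\tilde X^{(1)}$ with
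$$X^{(0)}+X^{(2)}=X^{(1)}+\tilde X^{(1)}.$$
But $\phi_0+\phi_2-2\phi_1=\theta$. One of the four values must miss its target by at least $\theta/4$, so
$$\pi_0+2\pi_1+\pi_2\ge1.\tag{2}$$

*The transcript laws are close.* Let $P_a$ be the law of the transcript when $a_j=a$, and let $n_j$ count the exposed examples in cluster $j$. Under $P_1$ and under $P_a$, for $a\in\{0,2\}$, the sign of such an example has means that differ by $\theta/\sigma$ and lie in $[-1/2,1/2]$. Bounding relative entropy by the $\chi^2$ divergence, each exposure contributes at most $\frac43(\theta/\sigma)^2$. The chain rule and Pinsker's inequality give
$$\operatorname{TV}(P_1,P_a)\le\frac\theta\sigma\sqrt{\mathbb E_{P_1}n_j}.$$
Together with (2), this yields
$$\mathbb E_{P_0}\pi_0+2\,\mathbb E_{P_1}\pi_1+\mathbb E_{P_2}\pi_2\ge1-\frac{2\theta}\sigma\sqrt{\mathbb E_{P_1}n_j}.$$

Average over $j$ and the other parameters. The left side averages to at most $6\cdot0.02$. By Lemma 5, and since $a_j=1$ has probability $1/3$, the average of $\mathbb E_{P_1}n_j$ is at most $24T/D^2$. By concavity of the square root,
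$$T=\Omega(D^2\sigma^2/\theta^2)=\Omega(rN^2).\qquad∎$$

## 6 Discussion

For $\xi=0$, Theorem 1 with target $\gamma/100$ meets the success criterion of Theorem 2, by Markov's inequality. Throughout the range of Theorem 2, the classical run time is therefore $\widetilde\Theta(rN^2)$. The quantum learner is faster than every classical learner by a factor $\widetilde\Omega(N^{0.15})$. The classical learner is charged only for its kernel queries, while the quantum learner is charged for all its operations.

To compare with [3], take arbitrary labels, constant confidence, and the target error $\gamma=L\sqrt\epsilon\le1$ used there. Then $r=\Theta(1/\gamma)$ and $18L^2\epsilon=\mathcal O(\gamma)$.

| Learner | Run time |
|---|---|
| Quantum Alphatron [3], $4\zeta^4\le B^2\epsilon$ | $\widetilde{\mathcal O}\big((BL)^6/\gamma^5\big)$ |
| Quantum Alphatron [3], $4\zeta^4>B^2\epsilon$ | $\widetilde{\mathcal O}\big((BL)^6/\gamma^5\cdot\zeta^8/(B^4\epsilon^2)\big)$ |
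| Optimal classical learner (Theorems 1 and 2) | $\widetilde\Theta\big((BL)^4/\gamma^3\big)$ |
| Quantum learner of Theorem 1 | $\widetilde{\mathcal O}\big((BL)^{3.7}/\gamma^{2.85}\big)$ |

The range $\zeta$ of the noise thus plays no role in the advantage. Theorem 1 also replaces the error floor $L\sqrt\epsilon$ of [1,3] by $\mathcal O(L^2\epsilon)$.

We do not claim that the quantum exponents are optimal. Our method would give $\tau$ arbitrarily close to $7/4$ if the exponent of matrix multiplication were two. The separation is asymptotic, uses QRAM, and concerns learners that see the points only through the kernel.

## 7 Applications

### 7.1 Two-layer neural networks

By [1], as used in Section 6 of [3], a two-layer network with $k$ sigmoid units satisfies Definition 1 with $\epsilon=k\epsilon_0^2$ and $B=(\sqrt k/\epsilon_0)^{\mathcal O(1)}$, for a kernel of degree $\mathcal O(\log(1/\epsilon_0))$. These networks fall outside the speedup regime of [3]. Theorem 1 applies to them directly and lowers the exponent of $B$ from $6$ to $3.7$. Theorem 2 concerns the whole concept class, and gives no lower bound for this subclass.

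### 7.2 Kernel linear systems

Let $K$ be an $n\times n$ positive semidefinite matrix with $K_{ii}\le1$. Put $M=K+I$ and $\alpha^*=M^{-1}y$, for a given $y\in\mathbb R^n$. This covers kernel ridge regression with any regularization $\lambda\ge1$, by scaling $K$. We say that an algorithm has accuracy $\delta$ if it outputs a classical vector $\alpha$ with
$$\mathbb E\|\alpha-\alpha^*\|_M^2\le\delta^2\|\alpha^*\|_M^2,\qquad\text{where }\|\beta\|_M^2:=\beta^TM\beta.$$

A *rotation oracle* is a unitary $\sum_{i,j}|i,j\rangle\langle i,j|\otimes V(K_{ij})$, where $V$ is $\mathcal O(1)$-Lipschitz on $[1/4,3/4]$. Controlled and inverse calls are allowed. Examples are the rotations that write $K_{ij}$ or $\sqrt{K_{ij}}$ into an amplitude. They underlie the usual entrywise block encodings and the inner product estimation in the main loop of [3].

**Theorem 3.** For $0<\delta\le1$, accuracy $\delta$ can be achieved in quantum time $\widetilde{\mathcal O}(n^{1.85}\delta^{-1.7})$. Accuracy $1/10$ requires $\Omega(n^2)$ classical queries. It also requires $\Omega(n^2)$ quantum queries to a rotation oracle.

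*Proof.* *Upper bound.* Regard $K$ as a kernel on $[n]$ with the uniform distribution. We run randomized coordinate descent from $\alpha^0=0$ for $m=2^\Lambda$ steps, where $m$ is the least power of two above $2n\ln(2/\delta^2)$. Draw the coordinates $i_t$ in advance. Step $t$ adds
$$\beta_t=-\tfrac12\big(\hat f_t+\alpha^t_{i_t}-y_{i_t}\big)$$
to coordinate $i_t$. Here $\hat f_t=\sum_{j<t}\beta_jK_{i_ji_t}+e_t$ is obtained by the schedule of Algorithm 2, using Lemma 2 with $q=\lceil2m\Lambda/\delta^2\rceil$. The run time is $\widetilde{\mathcal O}(mq^{0.85})$.

Put $E_t=\|\alpha^t-\alpha^*\|_M^2$ and $g_t=(M\alpha^t-y)_{i_t}$. Then $\beta_t=-(g_t+e_t)/2$. Since $M_{ii}\le2$ and $M\succeq I$,
$$E_{t+1}\le E_t-\tfrac12g_t^2+\tfrac12e_t^2,\qquad\mathbb Eg_t^2\ge\mathbb EE_t/n.\tag{3}$$

Let $S=\sum_t\mathbb E\beta_t^2$ and $\mathcal E=\sum_t\mathbb Ee_t^2$. Lemma 2 and Cauchy–Schwarz give $\mathcal E\le m\Lambda S/q\le\delta^2S/2$. Summing (3) and using $\beta_t^2\le(g_t^2+e_t^2)/2$ gives $S\le E_0+\mathcal E$. Hence $\mathcal E\le\delta^2E_0$, and (3) yields
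$$\mathbb EE_m\le e^{-m/(2n)}E_0+\mathcal E/2\le\delta^2E_0.$$

In both lower bounds $y$ is a sign vector. Then $\|\alpha^*\|_M^2\le n$, so accuracy $1/10$ implies $\mathbb E\|\alpha-\alpha^*\|^2\le n/100$.

*Classical queries.* Take $y=\mathbf 1$ and $K_{ii'}=\mathbf x_i\cdot\mathbf x_{i'}$ as in Lemma 5, with $D=n$ and uniform signs. In expectation, $n(1-1/n)^{n-1}\ge n/3$ examples lie in clusters of size two. For such a cluster $\{i,i'\}$,
$$\alpha_i^*=\frac1{2+o_io_{i'}}\in\{1/3,\,1\}.$$
If $i$ is unexposed, the two values are equally likely given the transcript, and the expected squared error in coordinate $i$ is at least $1/9$. Lemma 5 gives $(n/3-8T/n)/9\le n/100$, so $T\ge n^2/40$.

*Rotation queries.* By padding, assume that $n$ is even. Fix a sign vector $y$ with $\mathbf 1\cdot y=0$, draw a uniform $z\in\{\pm1\}^n$, and put
$$K=\tfrac12\mathbf 1\mathbf 1^T+\tfrac1{2n}(y+z)(y+z)^T.$$
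Every entry is within $2/n$ of $1/2$. The solution satisfies $\alpha^*=y-c_1\mathbf 1-c_2(y+z)$, where
$$c_1=\tfrac12\,\mathbf 1\cdot\alpha^*,\qquad c_2=\tfrac1{2n}(y+z)\cdot\alpha^*\in[-1,1].$$

With probability $1-o(1)$, both $|\mathbf 1\cdot z|$ and $|y\cdot z|$ are at most $n^{2/3}$. Taking inner products of $\alpha^*$ with $\mathbf 1$ and with $y+z$ then gives $c_1=o(1)$ and $c_2=1/4+o(1)$. Thus $\alpha_i^*=(3y_i-z_i)/4+o(1)$ for all $i$. Guessing $z_i=\operatorname{sign}(3y_i/4-\alpha_i)$ has average error probability $\rho\le0.16+o(1)\le1/4$.

We finish with the adversary argument of [17]. Let $\Psi_z$ be the state of the algorithm, and let $z^i$ be $z$ with sign $i$ flipped. Consider
$$Z=\mathbb E_z\sum_i\operatorname{Re}\langle\Psi_z,\Psi_{z^i}\rangle.$$
Initially $Z=n$. At the end, splitting each overlap according to the guess for $z_i$ and applying Cauchy–Schwarz gives $Z\le2n\sqrt{\rho(1-\rho)}\le\sqrt3\,n/2$.

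Let $\Pi_i$ project onto queries in row or column $i$. The oracles for $z$ and $z^i$ differ only on the range of $\Pi_i$, and there by $\mathcal O(1/n)$ in norm. One query therefore changes the $i$th overlap by at most
$$\mathcal O(1/n)\,\big(\|\Pi_i\Psi_z\|^2+\|\Pi_i\Psi_{z^i}\|^2\big).$$
Since $\sum_i\Pi_i\preceq2I$, it changes $Z$ by $\mathcal O(1/n)$. Hence $\Omega(n^2)$ queries are needed. ∎

For kernel linear systems, a subquadratic run time thus requires both queries in superposition and a finer access to the entries than rotations provide. Algorithm 1 uses that access in the subtraction of step 5.

## References

[1] S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. COLT 2019. arXiv:1709.06010.

[2] S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS 2011.

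[3] S. Yang, N. Guo, M. Santha and P. Rebentrost. Quantum Alphatron: quantum advantage for learning with kernels and noise. Quantum, 2023. arXiv:2108.11670.

[4] C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. NeurIPS 2000.

[5] A. Rudi, L. Carratino and L. Rosasco. FALKON: an optimal large scale kernel method. NeurIPS 2017.

[6] N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. COLT 2015. arXiv:1411.1158.

[7] M. Fernández, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. ICML 2019. arXiv:1905.06394.

[8] T. Li, S. Chakrabarti and X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. ICML 2019. arXiv:1904.02276.

[9] S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. FOCS 2020.

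[10] E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert and M. J. Kramer. Optimal algorithmic complexity of inference in quantum kernel methods. arXiv:2604.15214.

[11] C. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. J. R. Stat. Soc. B, 2017.

[12] F. Le Gall and H. Nishimura. Quantum algorithms for matrix products over semirings. SWAT 2014.

[13] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023. arXiv:2208.07544.

[14] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. SODA 2018.

[15] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. Comptes Rendus Mathématique, 2022.

[16] M. Fischer and L. Stockmeyer. Fast on-line integer multiplication. J. Comput. Syst. Sci., 1974.

[17] A. Ambainis. Quantum lower bounds by quantum arguments. J. Comput. Syst. Sci., 2002.
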